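# Condensing Time in Generalized Flows and Production Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condensed time-expanded networks are the standard tool for approximating flows over time. Their analysis follows flow particles along paths with few arcs, and it breaks down when flow-generating cycles are traversed exponentially often. Groß and Skutella asked for a way around this obstacle, in particular for generalized minimum cost and multicommodity flows over time.

We show that condensation needs only linearity and time invariance. Every time-invariant linear program with delays and bounded variables can be condensed to $O(\varepsilon^{-1}\log\eta^{-1})$ time layers, at the price of a factor $1+\varepsilon$ in the time horizon and an error $\eta$ in its normalized delay constraints. For small $\eta$, this number of layers is optimal up to a constant factor. We then remove the error for generalized multicommodity flows with arbitrary gain factors, with or without holdover, and for arbitrary production networks with free disposal. Assume finite capacities, nonnegative costs and binary encoded data. If the demands can be met within time $T$, we compute an exactly feasible solution that meets a $1-\delta$ fraction of them within time $(1+\varepsilon)T$. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. With free holdover and no budgets, this gives an FPTAS for the time horizon. For production networks in general, neither $\varepsilon$ nor $\delta$ can be zero unless $P=NP$.

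## 1 Introduction

Most flow over time problems become linear programs once the network is copied for every time step. These programs have exponential size, because the time horizon is encoded in binary. The usual remedy is to round the transit times to a coarser unit. This works if each flow particle uses few arcs and therefore collects few rounding errors.

Gain factors destroy this property. In the generalized flows over time of Groß and Skutella [9], flow may have to run through a flow-generating cycle exponentially many times, and rounding the transit time of the cycle changes the rate at which flow grows. They close their paper with the challenge of making condensation work when flow paths are not simple. As targets they name generalized minimum cost flows and generalized multicommodity flows over time.

In this paper we give a condensation that does not refer to paths. It therefore also applies to production models in the tradition of Kantorovich [13] and von Neumann [16]. There an activity turns several inputs into several outputs, and there are no particles to follow.

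*Model and Problem.* Time is discrete. All data are rational, encoded in binary, and constant over time. A *production network* has a set $V$ of goods and a set $E$ of activities. Running activity $e$ with intensity $x_e(\theta)\ge0$ consumes $\alpha_{ve}x_e(\theta)$ units of each good $v$ at time $\theta$ and yields $\gamma_{ve}x_e(\theta)$ units at time $\theta+\tau_e$. Here $\alpha_{ve},\gamma_{ve}\ge 0$, and $\tau_e\in\mathbb N_0$ is the duration of $e$. A *plan with horizon $T$* has $x_e(\theta)=0$ unless $0\le\theta<T-\tau_e$, and satisfies

$$\operatorname{ex}_v(x,\theta):=\sum_{e}\gamma_{ve}\,x_e(\theta-\tau_e)-\sum_e\alpha_{ve}\,x_e(\theta)\ \ge\ 0\qquad v\in V,\ \theta\in\mathbb Z. \tag{1}$$

Thus surplus may be discarded. Let $X:=\sum_\theta x(\theta)$ be the vector of *totals*. A plan must also obey given *capacities* $c^\top x(\theta)\le b$ at all times, and given *budgets* $c^\top X\le b$. In both cases $c\ge0$ and $b>0$, since $b=0$ would merely delete activities. The capacities include a finite bound for each single activity. Budgets express cost bounds and limited supplies. We look for a plan that meets given *demands* $w^\top X\ge d$ with $w\ge0$.

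Now consider a directed graph with transit times, and commodities $i$ with source $s_i$, sink $t_i$ and gain factors $\gamma^i_e>0$. Commodity $i$ does not use arcs entering $s_i$ or leaving $t_i$. There is a good $(v,i)$ for each node $v\ne s_i,t_i$. Sending commodity $i$ into arc $e=(v,v')$ is an activity of duration $\tau_e$. It consumes one unit of $(v,i)$ unless $v=s_i$, and yields $\gamma_e^i$ units of $(v',i)$ unless $v'=t_i$. A *generalized multicommodity flow over time* is a plan that satisfies (1) with equality. Its demands count only flow entering the sinks. Holdover is modeled by loops of transit time one, so it can be forbidden, bounded, costly or lossy, separately at each node.

*Previous Work.* Flows over time and time expansion are due to Ford and Fulkerson [7]. Minimum cost flows over time are NP-hard (Klinz and Woeginger [14]), as are multicommodity flows over time (Hall, Hippler and Skutella [12]). Fleischer and Skutella [6] introduced condensed time-expanded networks, which have $O(n/\varepsilon^2)$ layers for $n$ nodes. These yield an FPTAS for quickest multicommodity flows with costs if holdover is allowed. Groß and Skutella [10] gave an approximation scheme for multicommodity flows without holdover. None of these results involves gain factors.

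For generalized maximum flows over time, Groß and Skutella [9] carried condensation over to lossy networks and gave a faster scheme for proportional losses. Recently, Chen et al. [5] proved NP-hardness under binary encoding, showed that a single commodity needs no holdover, and obtained holdover-free approximation schemes for lossy networks. The condensations in [5, 9] rely on simple paths and so exclude flow-generating cycles.

We take from [6] the idea of smoothing a solution by averaging its time shifts. We combine it with Lagrange interpolation of delays, a standard device in signal processing [15]. Polynomial solutions of continuous-time programs have been studied by Bampou and Kuhn [2] and by Ahmadi and El Khadir [1], who prove convergence as the degree grows.

*Our Contribution.* In Section 3 we show that production networks require two relaxations. Unless $P=NP$, the demands cannot be approximated within any constant factor if the horizon is kept, and the horizon cannot be approximated at all if demands and budgets are kept.

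Section 4 contains the main tool, a condensation theorem for all time-invariant linear programs with bounded variables. We replace each delay by a *signed* combination of several rounded delays. The error then decreases exponentially in the number of layers, and this number depends neither on the horizon nor on the number of variables. Section 4.2 gives a matching lower bound.

In Section 5 we repair the remaining error. We obtain exactly feasible plans with horizon $(1+\varepsilon)T$ that meet a $1-\delta$ fraction of any demands that can be met by time $T$. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The same holds for generalized multicommodity flows with costs, arbitrary gain factors and exact flow conservation, with or without holdover. This answers the question of [9] for binary encoded gains and finite capacities. To our knowledge, the dependence on $\log(1/\delta)$ is new even for ordinary multicommodity flows without holdover. If holdover is free, the loss $\delta$ can be moved from the demands to the budgets, and it disappears if there are no budgets.

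Section 6 lists open questions.

## 2 Preliminaries

**Definition 1.** *A* time-invariant program *has variables $x(\theta)\in\mathbb R^m$, $\theta\in\mathbb Z$, lead times $\ell_1,\dots,\ell_m\in\mathbb N_0$, and finitely many rows of three kinds:*

- delay rows *$\sum_p a_p\,x_{j_p}(\theta-\tau_p)\le b$ for all $\theta\in\mathbb Z$, where $\tau_p\in\mathbb N_0$;*
- instantaneous rows *$c^\top x(\theta)\le b$ for all $\theta<\sigma$, where $\sigma\in\mathbb N_0\cup\{\infty\}$ depends on the row;*
- total rows *$c^\top\sum_\theta x(\theta)\le b$.*

*Coefficients may have either sign. The instantaneous rows include bounds $0\le x_j(\theta)\le U$ for all $j$ and $\theta$, where $U\ge1$. A sequence $x$ has* horizon $T$ *if $x_j(\theta)=0$ unless $0\le\theta<T-\ell_j$.*

Equations are written as pairs of rows. Since $x$ vanishes at negative times, we may assume $b\ge0$ in delay rows and instantaneous rows. Let $R\ge1$ bound $\sum_p|a_p|$ over all delay rows.

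**Definition 2.** *An* $\eta$-solution *violates each delay row by at most $\eta$ at each time and satisfies all other rows exactly. A* solution *is a $0$-solution.*

Throughout, $\varepsilon,\delta,\eta\in(0,1)$ are rational and $T':=T+\lfloor\varepsilon T\rfloor$. To *compute* a sequence means to list a partition of its horizon into intervals and, for each interval and component, a rational polynomial in $\theta$. Each value $x_j(\theta)$ can then be evaluated exactly in polynomial time.

Storing a good is an activity of duration one that consumes and yields one unit of it. We call holdover *free* if every good can be stored in any amount and storage appears in no budget, demand or shared capacity. For a given horizon this fits our model: we bound the storage by the largest amount that the other activities can produce in that time.

We use two classical facts. First, if $F$ is $r$ times continuously differentiable and $P$ is the polynomial of degree less than $r$ that agrees with $F$ at $t_0,\dots,t_{r-1}$, then

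$$|F(t)-P(t)|\le\frac{\sup|F^{(r)}|}{r!}\prod_{l=0}^{r-1}|t-t_l|. \tag{2}$$

The second fact is due to Gondran and Minoux [8].

**Theorem 1.** *Consider a network in which no arc enters $s$ and no arc leaves $t$. Every static generalized $s$-$t$-flow is a sum of generalized flows, each supported on (I) an $s$-$t$-path, (II) a flow-generating cycle and a path from it to $t$, (III) a flow-absorbing cycle and a path to it from $s$, (IV) a unit-gain cycle, or (V) a flow-generating cycle, a flow-absorbing cycle and a path from the former to the latter.*

## 3 Hardness of Approximation

In this section we show that neither relaxation of Section 5 can replace the other. We first keep the horizon.

**Theorem 2.** *Let $K\in\mathbb N$ be fixed. Given a production network with one demand and a horizon $T$, it is NP-hard to distinguish whether some plan with horizon $T$ meets the demand, or every such plan meets at most a $1/(K+1)$ fraction of it.*

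*Proof.* Let $a_1,\dots,a_n\in\mathbb N$ with sum $2B$ be an instance of PARTITION. Put $M_l:=(B+1)^l$, $D:=M_KB$ and $T:=D+1$. All capacities are one.

A *supply* activity of duration zero has no input and yields one unit of each of the goods $0,\dots,K$. Its total is bounded by a budget of one. Each good $l$ is turned into a *part* $l$ by activities that convert one unit into one unit. For $l=0$ there is a single activity of duration $D$. For $l\ge1$ there is an activity of duration $D-M_lB$, followed by $n$ stages. Stage $h$ offers two activities, of durations $0$ and $M_la_h$. An *assembly* activity of duration zero consumes one unit of each part. We demand a total of one for assembly.

Because of part $0$, assembly is possible only at time $D$. In a YES-instance, one unit of supply at time $0$ delivers all parts at time $D$. In a NO-instance, part $0$ comes from supply at time $0$, while part $l\ge1$ comes from supply at a time in $\{M_l,2M_l,\dots,BM_l\}$. These $K+1$ sets of times are disjoint, so at most $1/(K+1)$ units are assembled. □

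We now keep the demands and budgets.

**Theorem 3.** *Given a production network and a horizon $T$, it is coNP-hard to distinguish whether some plan with horizon $T$ meets all demands, or no plan with any horizon does.*

Production networks are time-invariant programs, so the error $\eta$ in Section 4 cannot be avoided either. The proof starts from linear systems that depend on one parameter. Their hardness is known [3, 4], but we need a quantitative version and prove it directly. The passage from the parameter to time uses binomial weights, as in Pólya's theorem on positive polynomials [17].

### 3.1 Proof of Theorem 3

*Proof.* Take a 3-SAT formula with $n$ variables. For $p\in[0,1]$ consider the following system in $\nu:=1+n+\binom n2$ nonnegative unknowns $y_0$, $y_i$ and $y_{ij}$, where $1\le i\le n$ and $1\le j<i$:

$$y_i\le y_0,\qquad y_{ij}\le y_i,\qquad y_{ij}\le y_j,\qquad y_i+y_j-y_0\le y_{ij}, \tag{3}$$

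$$(2\cdot3^{-i}-p)\,y_i+\sum_{j<i}2\cdot3^{-j}y_{ij}\le0, \tag{4}$$

$$(p-3^{-i})(y_0-y_i)-\sum_{j<i}2\cdot3^{-j}(y_j-y_{ij})\le0. \tag{5}$$

In addition, the three literals of each clause must sum to at least $y_0$, where a literal stands for $y_i$ or $y_0-y_i$. Write the system as $y^\top A(p)\le0$ with $A(p)=(1-p)A_0+pA_1$. All entries of $A_0$ and $A_1$ have absolute value at most $3$. Put $\xi:=3^{-n(n+2)-2}$ and $\mu:=\xi/(2\nu)$.

*Claim.* If the formula is satisfiable, the system has a nonzero solution for some $p\in(0,1)$. Otherwise, for every $p\in[0,1]$ there is a probability vector $v$ with $A(p)v\ge\mu\mathbf 1$.

For $\beta\in\{0,1\}^n$ write $p_i:=p-\sum_{j<i}2\cdot3^{-j}\beta_j$. If $\beta$ is satisfying, take $y_0=1$, $y_i=\beta_i$, $y_{ij}=\beta_i\beta_j$ and $p=\sum_j2\cdot3^{-j}\beta_j+3^{-n}/2$. Then (4) and (5) become $\beta_i(2\cdot3^{-i}-p_i)\le0$ and $(1-\beta_i)(p_i-3^{-i})\le0$. These hold, and so do the other inequalities.

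Now let the formula be unsatisfiable, and suppose that no $v$ exists for some $p$. By the minimax theorem, a probability vector $y$ violates each inequality by at most $\mu$. By (3), its entries are at most $y_0+2\mu$, so $y_0\ge1/\nu-2\mu\ge1/(2\nu)$. After scaling to $y_0=1$, all violations are at most $\xi$.

Let $\beta_i\in\{0,1\}$ be nearest to $y_i$. We show by induction that $|y_i-\beta_i|\le\xi_i:=3^{(n+2)i}\xi$. For $j<i$, the induction hypothesis and (3) give $|y_{ij}-y_i\beta_j|\le2\xi_{i-1}$. Since $\sum_j2\cdot3^{-j}\le1$, inequalities (4) and (5) yield

$$y_i\,(2\cdot3^{-i}-p_i)\le3\xi_{i-1},\qquad(1-y_i)(p_i-3^{-i})\le4\xi_{i-1}.$$

The two factors containing $p_i$ sum to $3^{-i}$, so one of them is at least $3^{-i}/2$. Together with $0\le y_i\le1+\xi$, this gives $|y_i-\beta_i|\le8\cdot3^i\xi_{i-1}\le\xi_i$. As $\xi_n=1/9$, the literals of a clause falsified by $\beta$ sum to at most $1/3<1-\xi$. This contradiction proves the claim.

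The production network has one good for each of the $\nu$ rows of $A(p)$. For each column it has two further goods, called tokens, and three activities:

- The first has duration zero. Its net output is that column of $A_0$ and one unit of the first token.
- The second has duration one and turns the first token into the second.
- The third has duration zero. It consumes one unit of the second token and has that column of $A_1$ as its net output.

Negative entries of a net output are inputs. One last activity, with duration zero and intensity $z(\theta)$, consumes one unit of each of the $\nu$ goods. All capacities are one. The first activities share a budget of one. We demand a joint total of one for the third activities, and a total of $\mu/2$ for $z$.

Let $x(\theta)$ be the intensities of the first activities. The tokens bound the intensities of the third activities by $x(\theta-1)$, and the budget and first demand force equality. So plans meeting the demands correspond to sequences $x,z$ with entries in $[0,1]$ and

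$$A_0x(\theta)+A_1x(\theta-1)\ge z(\theta)\mathbf 1,\qquad\sum_\theta\|x(\theta)\|_1=1,\qquad\sum_\theta z(\theta)\ge\mu/2. \tag{6}$$

Suppose that the formula is satisfiable. Take $y$ and $p$ from the claim and put $t:=p/(1-p)$. Multiplying the first condition in (6) by $t^\theta y^\top$ and summing over $\theta$ gives

$$0\ \ge\ \frac{1}{1-p}\,y^\top A(p)\sum_\theta t^\theta x(\theta)\ \ge\ \|y\|_1\sum_\theta t^\theta z(\theta).$$

Hence $z\equiv0$, whatever the horizon.

Suppose that it is unsatisfiable. Put $L:=\lceil12/\mu\rceil$, $N:=\lceil24L/\mu\rceil$ and $T:=N+2$. These numbers have polynomial encoding length. Choose $v(p)$ as in the claim at the multiples of $1/L$ and interpolate linearly. Then $A(p)v(p)\ge(\mu-6/L)\mathbf 1\ge\frac\mu2\mathbf 1$ and $\|v(p)-v(p')\|_1\le2L|p-p'|$. Set

$$x(\theta):=2^{-N}\binom N\theta v(\theta/N),\qquad z(\theta):=\frac\mu4\,2^{-N}\binom{N+1}\theta .$$

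For $0\le\theta\le N+1$ and $p:=\theta/(N+1)$ we have

$$A_0x(\theta)+A_1x(\theta-1)=2^{-N}\binom{N+1}\theta\Big[(1-p)A_0\,v\big(\tfrac\theta N\big)+pA_1\,v\big(\tfrac{\theta-1}N\big)\Big],$$

where terms with a zero factor are omitted. Both arguments of $v$ are within $1/N$ of $p$. So every entry of the bracket is at least $\mu/2-6L/N\ge\mu/4$, and (6) holds with horizon $T$. □

## 4 Time-Invariant Programs

In this section we condense an arbitrary time-invariant program. A *layer* is one copy of its $m$ variables.

**Theorem 4.** *Given a time-invariant program, $T$, $\varepsilon$ and $\eta$, let $r:=\lceil\log_2(2RU/\eta)\rceil$. In time polynomial in the input size, $1/\varepsilon$ and $r$, one can construct a linear program with $O(r/\varepsilon)$ layers and the following properties.*

*(a) Every solution with horizon $T$ yields a feasible point with the same totals.*

*(b) From every rational feasible point one can compute, in polynomial time, an $\eta$-solution with horizon $T'$ and the same totals.*

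To see the difficulty, consider a loop with transit time one and gain factor $1+1/T$. Rounding its transit time up to a large unit $\Delta$ slows growth by a factor of $\Delta$. Rounding it down lets the loop create flow from nothing. We therefore use several rounded transit times at once.

### 4.1 Rounding Delays by Interpolation

Put $\Delta:=\lfloor\varepsilon T/(8r+10)\rfloor$. If $\Delta=0$, then $T=O(r/\varepsilon)$ and full time expansion proves the theorem. So assume $\Delta\ge1$.

For a delay $\tau$ let $q(\tau):=\lfloor\tau/\Delta\rfloor$, and define the Lagrange weights

$$w_l(\tau):=\prod_{0\le l'<r,\ l'\ne l}\frac{\tau/\Delta-q(\tau)-l'}{l-l'},\qquad l=0,\dots,r-1 .$$

To *round* a delay row, we replace each term $x_j(\theta-\tau)$ by $\sum_lw_l(\tau)\,x_j(\theta-(q(\tau)+l)\Delta)$. All delays in a rounded row are multiples of $\Delta$.

Rounding is accurate on sequences that have been smoothed. Let $Z$ be the sum of $r+1$ independent random variables, each uniform on $[0,4\Delta)$. Put $H:=4(r+1)\Delta$ and

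$$(Sx)(\theta):=\mathbb E\,x(\theta-\lfloor Z\rfloor).$$

Thus $Sx$ is a convex combination of copies of $x$ delayed by $0,\dots,H-1$ steps. It has the same totals as $x$, and it satisfies every delay row, rounded or not, that $x$ satisfies.

**Lemma 1.** *Let $x:\mathbb Z\to[0,U]^m$ be arbitrary. Evaluated on $Sx$ at any time $\theta$, the left-hand sides of a delay row and of its rounded version differ by at most $\eta/2$.*

*Proof.* Fix $j$ and put $F(t):=\mathbb E\,x_j(\lceil t-Z\rceil)$ for real $t$. At integers, $F$ agrees with $Sx_j$. It arises from the step function $x_j(\lceil t\rceil)$ by $r+1$ applications of the operator

$$(Mh)(t):=\frac1{4\Delta}\int_0^{4\Delta}h(t-s)\,ds .$$

The first application gives a continuous function with values in $[0,U]$. For continuous $h$ we have $(Mh)'(t)=(h(t)-h(t-4\Delta))/(4\Delta)$, and $M$ commutes with shifts. Hence $F$ is $r$ times continuously differentiable and $|F^{(r)}|\le(2\Delta)^{-r}U$.

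Apply (2) to $s\mapsto F(\theta-s)$ at $s=\tau$, with nodes $(q(\tau)+l)\Delta$. The product of the distances from $\tau$ to the nodes is at most $(r-1)!\,\Delta^r$. Therefore

$$\Big|F(\theta-\tau)-\sum_lw_l(\tau)\,F\big(\theta-(q(\tau)+l)\Delta\big)\Big|\le2^{-r}U .$$

Summing over the terms of the row gives a difference of at most $2^{-r}RU\le\eta/2$. □

The *condensed program* has variables $y(k)\in\mathbb R^m$, with $y_j(k)=0$ unless $0\le k\Delta<T-\ell_j+H+\Delta$. Its totals are $\Delta\sum_ky(k)$. The three kinds of rows become

$$\sum_pa_p\sum_lw_l(\tau_p)\,y_{j_p}\big(k-q(\tau_p)-l\big)\le b+\eta/2\qquad\text{for all }k\in\mathbb Z, \tag{7}$$

$$c^\top y(k)\le b\qquad\text{for all $k$ with }k\Delta<\sigma, \tag{8}$$

$$c^\top\Delta\sum_ky(k)\le b. \tag{9}$$

*Proof (of Theorem 4).* Since $\Delta\ge\varepsilon T/(16r+20)$, there are $O(r/\varepsilon)$ layers. Each term of a delay row contributes to (7) for only $O(r/\varepsilon)$ values of $k$, and rows without variables hold trivially. The weights have polynomial encoding length. So the condensed program can be built within the stated time.

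(a) Given a solution $x$, set

$$y(k):=\frac1\Delta\sum_{s=0}^{\Delta-1}(Sx)(k\Delta-s).$$

This has the required support and the same totals, so (9) holds. The vector $y(k)$ is a convex combination of vectors $x(\theta)$ with $\theta\le k\Delta$, which gives (8). The sequence $Sx$ satisfies the delay rows. By Lemma 1 it satisfies the rounded rows up to $\eta/2$. Averaging these over the times $k\Delta-s$ gives (7).

(b) Given a feasible $y$, set $\bar y(\theta):=y(\lfloor\theta/\Delta\rfloor)$ and $x:=S\bar y$. The totals are again unchanged. The vector $x(\theta)$ is a convex combination of vectors $y(k)$ with $k\Delta\le\theta$, so the instantaneous rows hold. By (7), $\bar y$ satisfies the rounded rows up to $\eta/2$ at all times, and hence so does $x$. By (8), $\bar y$ takes values in $[0,U]^m$. Lemma 1 now shows that $x$ satisfies the original delay rows up to $\eta$. If $x_j(\theta)\ne0$, then

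$$0\le\theta<T-\ell_j+2H+2\Delta=T-\ell_j+(8r+10)\Delta\le T'-\ell_j .$$

It remains to compute $x$. We have

$$x(\theta)=\sum_ky(k)\,\big[\Phi(\theta+1-k\Delta)-\Phi(\theta+1-(k+1)\Delta)\big], \tag{10}$$

where $\Phi$ is the distribution function of $Z$:

$$\Phi(t)=\frac1{(r+1)!}\sum_{l=0}^{r+1}(-1)^l\binom{r+1}l\max\Big\{0,\frac t{4\Delta}-l\Big\}^{r+1}.$$

So $x$ is a polynomial of degree at most $r+1$ on each block $\{k\Delta,\dots,(k+1)\Delta-1\}$, and its coefficients can be computed in polynomial time. □

### 4.2 The Number of Layers

By (10), the matrix $(x_j(\theta))_{j,\theta}$ has rank at most the number of layers. This is true for any condensation that builds all variables from one time profile per layer, even if the profiles are non-uniform or depend on the instance. In this sense Theorem 4 is optimal.

**Theorem 5.** *Let $\varepsilon\le1/4$ and $\eta\le\varepsilon^2/4$, and let $\varepsilon T\ge\ln(1/\eta)$ be an integer. There is a time-invariant program with $U=1$ and $R=2$ that has a solution with horizon $T$, and all of whose $\eta$-solutions with horizon $T'$ have rank at least $\ln(1/\eta)/(64\varepsilon)$.*

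*Proof.* Put $K:=\varepsilon T$ and $N:=T-K$, so that $T'\le2N$. The variables are $x_0,\dots,x_{N-1}$. Besides the bounds, the rows are $x_j(\theta)=x_0(\theta-j)$ and $\sum_\theta x_0(\theta)=K$. We set $\ell_0:=N$ and $\ell_j:=0$ otherwise. Taking for $x_0$ the indicator of $\{0,\dots,K-1\}$ gives a solution with horizon $T$.

Let $x$ be an $\eta$-solution with horizon $T'$. The polynomial $G(\zeta):=\frac1K\sum_\theta x_0(\theta)\zeta^\theta$ has nonnegative coefficients, degree less than $2K$, and $G(1)=1$. Let $B$ be the set of points on the unit circle where $|G|\ge\sqrt\eta$. We first show that $B$ is large.

Put $s:=\ln(1/\eta)/(8K)\le1$ and $\rho:=e^{-s}$. Let $\omega$ be the probability measure on the unit circle given by the Poisson kernel at $\rho$. The function $\ln|G|$ is subharmonic, and $|G|\le1$ on the circle. Hence

$$-\tfrac14\ln\tfrac1\eta=\ln\rho^{2K}\le\ln G(\rho)\le\int\ln|G|\,d\omega\le-\tfrac12\big(1-\omega(B)\big)\ln\tfrac1\eta ,$$

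so $\omega(B)\ge1/2$. The Poisson kernel is at most $(1+\rho)/(1-\rho)\le1+2/s\le3/s$. Thus $B$ covers at least an $s/6$ fraction of the circle. By averaging, some rotation of the $N$-th roots of unity has at least $Ns/6\ge\ln(1/\eta)/(64\varepsilon)$ points $\zeta_l$ in $B$.

Consider the $N\times T'$ matrices $P:=(x_j(\theta))$ and $Q:=(x_0(\theta-j))$. For a complex vector $c\ne0$ indexed by these points, put $u(\theta):=\sum_lc_l\zeta_l^\theta$ for $0\le\theta<T'$. The sequences $\zeta_l^\theta$ are orthogonal on any $N$ consecutive integers, so $\|u\|_2\le\sqrt{2N}\,\|c\|_2$. Moreover, $(Qu)_j=K\sum_lc_lG(\zeta_l)\zeta_l^j$, and $P-Q$ has Frobenius norm at most $\sqrt2\,\eta N$. Therefore

$$\|Qu\|_2\ge K\sqrt{\eta N}\,\|c\|_2>2\eta N^{3/2}\|c\|_2\ge\|(P-Q)u\|_2 ,$$

where the strict inequality uses $\sqrt\eta\le\varepsilon/2$. So the map $c\mapsto Pu$ is injective, which gives the bound on the rank of $P$. □

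## 5 Production Networks and Generalized Flows

An $\eta$-solution of (1) may consume a little more than is available. Passing such a shortage on to later activities could amplify it exponentially. We instead cover each shortage where it occurs, by adding a small multiple of a fixed start-up plan. Section 5.1 constructs this plan and Section 5.2 gives the approximation scheme. Sections 5.3 and 5.4 treat exact flow conservation and free holdover.

### 5.1 A Start-Up Plan

For $z\in\mathbb R^E$ let

$$\operatorname{ex}^0_v(z):=\sum_{e:\tau_e=0}\gamma_{ve}z_e-\sum_e\alpha_{ve}z_e$$

be the undelayed part of (1). For $x\ge0$ we have $\operatorname{ex}_v(x,\theta)\ge\operatorname{ex}^0_v(x(\theta))$. The next lemma splits time into two parts for each good. In the first part its balance is an instantaneous row, which condensation preserves exactly. In the second part a surplus can be produced.

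**Lemma 2.** *In polynomial time one can compute times $\sigma_v\in\mathbb N\cup\{\infty\}$ and a step function $g:\mathbb Z\to\mathbb Q^E_{\ge0}$, zero at negative times and with at most $|V|+1$ steps, such that:*

*(a) every plan $x$ satisfies $\operatorname{ex}^0_v(x(\theta))\ge0$ for $\theta<\sigma_v$;*

*(b) $\operatorname{ex}_v(g,\theta)\ge0$ for all $\theta$, and $\operatorname{ex}_v(g,\theta)\ge1$ for $\theta\ge\sigma_v$.*

*Proof.* We proceed in phases, starting with $\theta_0:=0$ and $D_0:=\emptyset$. In phase $p$, consider the cone

$$C_p:=\{z\ge0\mid\operatorname{ex}^0_v(z)\ge0\text{ for all }v\notin D_p\}.$$

Compute $z^p\in C_p$ of maximal support, by solving one linear program per activity and adding the solutions. Scale $z^p$ so that every positive product $\gamma_{ve}z^p_e$ is at least one. Let

$$\theta_{p+1}:=\min\{\theta_{p'}+\tau_e\mid p'\le p,\ \tau_e>0,\ v\notin D_p,\ \gamma_{ve}z^{p'}_e>0\}.$$

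If the set is empty, put $P:=p$, $\theta_{P+1}:=\infty$ and $\sigma_v:=\infty$ for $v\notin D_P$, and stop. Otherwise obtain $D_{p+1}$ by adding to $D_p$ all goods $v$ that attain the minimum, and set $\sigma_v:=\theta_{p+1}$ for them. The times $\theta_p$ increase strictly, and $P\le|V|$. For $\theta_p\le\theta<\theta_{p+1}$, we have $\theta<\sigma_v$ exactly if $v\notin D_p$.

(a) We show by induction on $\theta$ that $x(\theta)\in C_p$ whenever $\theta_p\le\theta<\theta_{p+1}$. Let $v\notin D_p$, and suppose that $\gamma_{ve}x_e(\theta-\tau_e)>0$ for some $e$ with $\tau_e>0$. Then $\theta_{p'}\le\theta-\tau_e<\theta_{p'+1}$ for some $p'\le p$. By induction and maximality of the support, $z^{p'}_e>0$. This gives $\theta_{p+1}\le\theta_{p'}+\tau_e\le\theta$, a contradiction. Hence $\operatorname{ex}^0_v(x(\theta))=\operatorname{ex}_v(x,\theta)\ge0$.

(b) Let $M\ge2$ be the least integer with $\sum_e\alpha_{ve}z^p_e\le M-1$ for all $v$ and $p$. Define

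$$g(\theta):=\sum_{p:\ \theta_p\le\theta}M^{P-p}z^p .$$

Each $z^p$ is computed from the input data and the set $D_p$ alone, so all numbers have polynomial encoding length.

Fix $v$ and let $\sigma_v=\theta_q$, where $q\le P+1$. A summand with $p<q$ never contributes negatively to $\operatorname{ex}_v$, since $z^p\in C_p$ and $v\notin D_p$. The other summands contribute nothing before time $\theta_q$. From then on, they contribute at least

$$-(M-1)\sum_{p=q}^PM^{P-p}=1-M^{P-q+1}.$$

By the choice of $\theta_q$, some summand with $p<q$ contributes at least $M^{P-p}\ge M^{P-q+1}$ at all times $\theta\ge\theta_q$. □

### 5.2 Turning the Condensation into an Approximation Scheme

**Theorem 6.** *There is an algorithm that, given a production network, $T$, $\varepsilon$ and $\delta$, either correctly reports that no plan with horizon $T$ meets all demands, or computes a plan with horizon at most $(1+\varepsilon)T$ that meets a $1-\delta$ fraction of every demand. The plan satisfies (1), all capacities and all budgets exactly. The running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

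*Proof.* Compute $\sigma$ and $g$ by Lemma 2, and let $W\ge1$ bound the entries of $g$. Let $\kappa$ be the minimum of $1/2$ and of the numbers $\delta b/(T'\|c\|_1)$ over all capacities and budgets $(c,b)$ with $c\ne0$. Raising each intensity by at most $\kappa$ at each of $T'$ time steps then uses at most a $\delta$ fraction of every capacity and budget. Put $\eta:=\kappa/W$. Then $\log(1/\eta)$ is at most $\log(1/\delta)$ plus a polynomial in the input size.

Form a time-invariant program with lead times $\ell_e:=\tau_e$. Its delay rows are (1), and its total rows are the budgets and demands. Its instantaneous rows are nonnegativity, the capacities, and

$$\operatorname{ex}^0_v(x(\theta))\ge0\qquad\text{for all }\theta<\sigma_v. \tag{11}$$

By Lemma 2(a), every plan that meets the demands is a solution. We solve the condensed program of Theorem 4 by a polynomial-time linear programming algorithm. If it is infeasible, no such plan with horizon $T$ exists. Otherwise we obtain an $\eta$-solution $\tilde x$ with horizon $T'$. Let $g'$ arise from $g$ by setting $g_e(\theta)$ to zero for $\theta\ge T'-\ell_e$, and return

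$$x:=(1-\delta)\,\tilde x+\eta\,g'.$$

By the choice of $\eta$, this obeys all capacities and budgets. Since $g'\ge0$, it meets a $1-\delta$ fraction of every demand.

It remains to check (1). For $\theta\ge T'$ all terms vanish. For $\theta<T'$, the truncation removes no output that arrives at time $\theta$, so $\operatorname{ex}_v(g',\theta)\ge\operatorname{ex}_v(g,\theta)\ge0$. If $\theta<\sigma_v$, then $\operatorname{ex}_v(\tilde x,\theta)\ge0$ by (11). If $\theta\ge\sigma_v$, then Lemma 2(b) gives $\operatorname{ex}_v(x,\theta)\ge-(1-\delta)\eta+\eta\ge0$. □

Theorem 4 preserves totals in both directions, and $\eta$ does not depend on the demands. We may therefore treat one demand as an objective and maximize it in the condensed program. Theorem 6 and the two theorems below then hold with the optimal value for horizon $T$ in place of that demand.

### 5.3 Exact Flow Conservation

A flow may not discard its surplus. We keep the surplus small and send it to the sink.

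**Theorem 7.** *Theorem 6 also holds for generalized multicommodity flows over time, with arbitrary gain factors and with or without holdover. In particular, the computed flow satisfies flow conservation, capacities and budgets exactly.*

*Proof.* Let the graph have $n$ nodes and $m$ arcs, including holdover loops. Let $\Gamma$ be the $n$-th power of the maximum of $1$ and all gain factors. Let $h_i(v)$ be the least transit time from $v$ to $t_i$ over the arcs available to commodity $i$. For $e=(v,v')$, give the activity $(e,i)$ the lead time

$$\ell_{e,i}:=\tau_e+h_i(v'),$$

and delete it if this is infinite.

Suppose that some flow with horizon $T$ meets the demands. View commodity $i$ as a static generalized flow in the time-expanded network, with all copies of $s_i$ identified and all copies of $t_i$ identified. Keep only its components of types I and II in Theorem 1. This leaves the flow into the sink unchanged and increases no flow value. Every arc copy that still carries flow leads to the sink before time $T$. So we may assume that the flow respects the new lead times.

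We now run the algorithm of Theorem 6 with three changes. We use the new lead times, we add the delay rows $\operatorname{ex}_{v,i}(x,\theta)\le0$, and we set $\eta:=\kappa/(3nm\Gamma^2W)$. Let $x=(1-\delta)\tilde x+\eta g'$ be the result.

Consider a good $(v,i)$. Arcs entering $v$ have lead time $\tau_e+h_i(v)$, and arcs leaving $v$ have lead time at least $h_i(v)$. So all terms of $\operatorname{ex}_{v,i}(x,\theta)$ vanish unless $0\le\theta<T'-h_i(v)$. In this range the truncation of $g$ removes no inflow. The argument for Theorem 6 and the added rows therefore give

$$0\le\operatorname{ex}_{v,i}(x,\theta)\le\eta\,(1+m\Gamma W).$$

For each $(v,i)$ with $h_i(v)<\infty$, fix a simple $v$-$t_i$-path of transit time $h_i(v)$. At each time $\theta$, send $\operatorname{ex}_{v,i}(x,\theta)$ additional units into this path, without waiting. They reach the sink before time $T'$. This cancels the surplus at $v$ and changes no other balance, so the result $f$ satisfies (1) with equality.

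Each value of $f$ exceeds that of $(1-\delta)\tilde x$ by a nonnegative amount of at most

$$\eta W+n\Gamma\eta\,(1+m\Gamma W)\le\kappa .$$

Hence $f$ obeys all capacities and budgets and meets a $1-\delta$ fraction of every demand. Finally, each component of $f$ is a linear combination of polynomially many shifts of components of $\tilde x$ and $g'$. So $f$ is piecewise polynomial and can be computed in polynomial time. □

### 5.4 Free Holdover

Without holdover, an arbitrarily small increase in demand can almost double the optimal horizon, even without gain factors [11]. With free holdover, one additional time step makes up for the loss in Theorems 6 and 7. The proof adapts the rescaling of time in [6, Lemma 4.8].

**Theorem 8.** *If holdover is free, Theorems 6 and 7 also hold with all demands met in full and the budgets exceeded by a factor of at most $1+\delta$. In particular, without budgets there is an FPTAS for the least horizon within which all demands can be met.*

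*Proof.* For $T<3/\varepsilon$ we use full time expansion. Otherwise put $\lambda:=1+\min\{\delta,1/T\}$. Suppose that a plan $x$ with horizon $T$ meets the demands. For each activity other than storage, let $F_e(t):=\int_0^tx_e(\lfloor s\rfloor)\,ds$. Summing (1) over time gives

$$\sum_e\gamma_{ve}F_e(t-\tau_e)\ge\sum_e\alpha_{ve}F_e(t) \tag{12}$$

for integer $t$. Both sides are linear between integers, so (12) holds for all real $t$.

Define $F'_e(t):=\lambda F_e(t/\lambda)$ and $x'_e(\theta):=F'_e(\theta+1)-F'_e(\theta)$. Each $x'(\theta)$ is a convex combination of vectors $x(\theta')$ and so obeys the capacities. By monotonicity, $F'_e(t-\tau_e)\ge\lambda F_e(t/\lambda-\tau_e)$. Hence $F'$ satisfies (12), and we store the difference between the two sides. The horizon is $T+1$, because $\lambda(T-\tau_e)\le T+1-\tau_e$. All totals are multiplied by $\lambda$. For a flow, this also shows that nothing remains in storage at the end.

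We can thus apply Theorem 6 or 7 with horizon $T+1$, with demands and budgets multiplied by $\lambda$, and with accuracies $\varepsilon/3$ and $1-1/\lambda$. The result meets the original demands within horizon $(1+\varepsilon/3)(T+1)\le(1+\varepsilon)T$.

Now assume that there are no budgets. By the proof of Lemma 2, from time $\theta_P$ on, $g$ runs every activity that any plan can use. So if the demands can be met at all, a copy of $g$ scaled to fit the capacities meets them within a horizon of polynomial encoding length. For flows, its surplus can be removed by sending less. Binary search finds a horizon $T$ at which the algorithm succeeds, such that $T=1$ or it reports infeasibility at $T-1$. This $T$ is at most the optimal horizon. □

For a single commodity with the flow value as objective, Theorem 8 computes a flow with horizon $(1+\varepsilon)T$ whose value is at least the optimum for horizon $T$. This extends [9, Theorem 5] from lossy networks to arbitrary binary encoded gain factors.

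## 6 Conclusion

We have shown that time can be condensed in every time-invariant linear program with bounded variables, with a number of layers that is logarithmic in the inverse error. This gives approximation schemes for generalized minimum cost and multicommodity flows over time with flow-generating cycles, and for production networks with free disposal.

Three questions remain. First, the condensed program has signed coefficients and is solved by general linear programming, so it is natural to ask for a combinatorial algorithm with the same guarantees. Second, Theorem 3 does not cover generalized flows with free holdover. We do not know whether demands and budgets can both be kept exactly there, as they can without gain factors [6]. Third, our running times depend on the binary length of the gain factors and require finite capacities. The implicitly encoded gains $2^{c\tau_e}$ of [9] allow doubly exponential flow values and appear to need a condensation with small relative error.
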